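# Sharp Hoffman and Discretization Bounds for Polynomial Moment Ambiguity Sets in Wasserstein Distances of Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu, Pichler and Xu bound the Kantorovich distance to a moment ambiguity set linearly in the moment residual, and the discretization error linearly in the mesh size. We ask what becomes of these bounds under the Wasserstein distance of order $r\in(1,\infty]$. We consider ambiguity sets that confine the moments up to order $n$ to a compact subset of the interior of the moment space. On a box in $\mathbb R^d$, the best exponent of the residual valid for all such sets is $1$ if $n=1$. It is $\max\{1/2,1/r\}$ if $d=1<n$ or $d=n=2$, and $1/r$ in every other case. We also determine the sharp discretization rates. In particular, some mean–covariance set on the three-dimensional cube satisfies the Slater condition, yet its sampled discretizations do not converge in the distance of order $\infty$. On the whole space, with $n$ even and a factor accounting for the $r$th moment, the exponent $1/r$ can be improved for $r>2$ exactly in Hilbert's cases $d=1$, $n=2$ and $(d,n)=(2,4)$.

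**Keywords:** Hoffman's lemma, Wasserstein distance, moment conditions, discretization, nonnegative polynomials

**Classification:** 90C15, 90C31, 44A60

## 1 Introduction

A distributionally robust model is often solved by restricting its distributions to a discrete set of scenarios. The right measure of the resulting error depends on the objective. Consider the problem

$$\min_{\pi\in\Pi}\ \sup_{P\in\mathcal C}\ \mathcal R_P[J(\pi,\xi)],\qquad \mathcal C:=\{P\in\mathscr P(\Xi):\ \mathbb E_P[\Psi(\xi)]\in\mathcal K\},\tag{1}$$

where the cost $J$ is Lipschitz continuous in $\xi\in\Xi\subset\mathbb R^d$ and $\mathcal R$ is a risk functional. If $\mathcal R$ is the expectation, the Wasserstein distance of order one is appropriate. Semideviations of order $r$ call for the distance of order $r$, and quantiles call for order $\infty$; cf. Pichler [11].

For order one the theory is well developed. Liu, Pichler and Xu [9] prove a linear Hoffman bound for all metrics with $\zeta$-structure under a Slater condition, and deduce a linear discretization rate. Chen et al. [3] and Liu, Yuan and Zhang [10] admit equality constraints. Tanaka and Toda [14] analyze moment preserving discretizations of a fixed density.

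The argument of [9], which goes back to S. M. Robinson [13], repairs a distribution by mixing it with a strictly feasible one. It moves a small mass over a long distance, so in order $r$ it turns a residual $\rho$ into a distance $\rho^{1/r}$. One could instead try to move every scenario a little. For mean and covariance on $\mathbb R^d$ an affine map does this (Gelbrich [5]), and heuristics of this kind are used for higher moments (Høyland et al. [7]). To our knowledge, it has not been asked for which moment systems small displacements always suffice.

We answer this question when $\Psi$ consists of all monomials up to degree $n$, the support is a box or (for even $n$) the whole space, and $\mathcal K$ is a compact subset of the interior of the moment space. The results are as follows.

- We prove a Hoffman bound for every $r\in[1,\infty]$ with an exponent $\theta_r$ equal to $1$, $\max\{1/2,1/r\}$ or $1/r$, according to an explicit list (Definition 2 and Theorem 5).
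- For mesh size $\beta$ we obtain the discretization rate $\beta^{\theta_r}$. It improves to $\beta^{\min\{1,2\theta_r\}}$ on product grids, which in the case of a box must contain the vertices (Theorem 6). Such grids thus retain the linear rate for all $r\le2$.
- We show that the Hoffman exponent and the product grid rate are optimal, and that on a box the general rate is optimal too (Theorem 15). The obstruction to small displacements is a distribution that has interior moments although it is carried by the local minimizers of a polynomial.

Our assumption on $\mathcal K$ admits equality constraints. Unlike the Slater condition of [9], it excludes sets that reach the boundary of the moment space. Optimality always refers to the worst $\mathcal K$.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\mathcal B$ for the closed unit ball and $p_j$ for the homogeneous part of degree $j$ of a polynomial $p$. Positive constants $c,c'$ may change from line to line. They depend only on $\Xi$, $n$ and $\mathcal K$, unless they are chosen within a local construction. We set $1/\infty=0$.

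## 2 Wasserstein distances and moment sets

Throughout, either $\Xi$ is a box, that is, a product of $d$ nondegenerate compact intervals, and $n\ge1$, or $\Xi=\mathbb R^d$ and $n\geq 2$ is even. Let $\mathscr P(\Xi)$ be the set of probability measures on $\Xi$ with finite $n$th moment. For $r\in[1,\infty]$ put

$$\mathsf d_r(Q,P):=\inf\big\{\|X-Y\|_{L^r}:\ X\sim Q,\ Y\sim P\big\},$$

and let $\mathbb H_r$ be the associated Hausdorff distance. Set $w\equiv1$ on a box and $w(x)=(1+|x|^2)^{1/2}$ on $\mathbb R^d$. We write $\|Q\|_r:=\|w\|_{L^r(Q)}$, which equals $1$ on a box.

Let $\Psi:\Xi\to\mathbb R^m$ list the monomials of degrees $1,\dots,n$, and put $t(P):=\mathbb E_P[\Psi]$. The *moment space* $\mathcal M:=\{t(P):P\in\mathscr P(\Xi)\}$ is convex and has the same interior as $\operatorname{conv}\Psi(\Xi)$. The supporting hyperplane theorem gives

$$t(P)\in\operatorname{int}\mathcal M\iff \mathbb E_P[f]>0\ \text{ for every polynomial } f\ne0 \text{ with }\deg f\le n,\ f\ge0\text{ on }\Xi.\tag{2}$$

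**Assumption 1.** $\mathcal K$ is a nonempty compact subset of $\operatorname{int}\mathcal M$.

This covers, for instance, the sets in [9, Examples 4 and 5] when the nominal moments are interior and the tolerances are small. By compactness there are $\alpha\in(0,1]$ and a finite set $\Xi_0\subset\Xi$ with

$$\mathcal K+2\alpha\mathcal B\subset\operatorname{conv}\Psi(\Xi_0).\tag{3}$$

In particular, $\mathcal K':=\mathcal K+\alpha\mathcal B$ also satisfies Assumption 1. The *residual* of $Q$ is $\rho(Q):=\operatorname{dist}(t(Q),\mathcal K)$.

**Definition 2.** The type of $(\Xi,n)$ and the exponent $\theta_r$ are given by the following table.

| Type | $\Xi$ a box | $\Xi=\mathbb R^d$, $n$ even | $\theta_r$ |
|---|---|---|---|
| I | $n=1$ | $n=2$ | $1$ |
| II | $d=1,\ n\ge2$, or $(d,n)=(2,2)$ | $d=1,\ n\ge4$, or $(d,n)=(2,4)$ | $\max\{1/2,1/r\}$ |
| III | all other cases | all other cases | $1/r$ |

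On $\mathbb R^d$, types I and II are the cases in which every nonnegative polynomial of degree $n$ is a sum of squares (Hilbert [6]). We do not use that theorem.

## 3 Hoffman's lemma under the Wasserstein distance of order $r$

### 3.1 Stationary points

Call a coordinate *free* at $x\in\Xi$ if it is not at one of its bounds, and *active* otherwise. A point $x$ is *stationary* for a polynomial $p$ if

$$\nabla p(x)\cdot(y-x)\ge0\quad\text{for all }y\in\Xi\tag{4}$$

and the Hessian of $p$ in the free coordinates is positive semidefinite at $x$. When $\Xi=\mathbb R^d$, a *stationary direction* is a unit vector that is stationary for $p_n$. These directions account for mass escaping to infinity.

The next lemma is the algebraic input for type II. Its last step adapts the count of critical points by Bézout's theorem and the index of the gradient, as in Durfee et al. [4]. For stationary points of cubics see also Ahmadi and Zhang [1].

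**Lemma 3.** *Let $(\Xi,n)$ be of type II, and let $p$ be nonconstant with $\deg p\le n$. Then some polynomial $f\neq0$ of degree at most $n$ is nonnegative on $\Xi$ and vanishes at all stationary points of $p$. If $\Xi=\mathbb R^d$, it can be chosen so that $f_n$ also vanishes at all stationary directions.*

*Proof.* **Step 1: $d=1$.** Suppose there are $j$ interior stationary points and $e$ stationary endpoints. We claim that

$$2j+e\le\deg p.\tag{5}$$

Each interior stationary point is a zero of $p'$. To each pair $a<b$ of consecutive stationary points we assign one further zero, counted with multiplicity.

If $p'$ vanishes in $(a,b)$, take such a zero. If $p'<0$ on $(a,b)$, stationarity forces $p'(a)=0$ when $a$ is an endpoint and $p''(a)=0$ when it is interior, so there is an extra zero at $a$. If $p'>0$ on $(a,b)$, there is likewise an extra zero at $b$. At a point used from both sides, $p'$ has a multiple zero and changes sign, so the multiplicity is at least three. Hence $p'$ has at least $j+(j+e-1)$ zeros, which proves (5).

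Let $f$ be the product of the factors $(x-a)^2$ over the interior stationary points and of the distances to the stationary endpoints. On $\mathbb R$, stationary directions exist only if $\deg p<n$, and then $f_n=0$.

**Step 2: $\Xi=[-1,1]^2$ and $n=2$.** Let $H=\nabla^2p$. If $H_{ii}<0$ for some $i$, take $f=1-x_i^2$. If $H\succeq0$, take $f=p-\min_\Xi p$.

Otherwise $H_{11},H_{22}\ge0$, no interior point is stationary, and after a reflection $H_{12}>0$. For stationary $x,y$, adding the inequalities (4) gives $(x-y)^TH(x-y)\le0$, and hence $(x_1-y_1)(x_2-y_2)\le0$. The stationary points in the union of the left and top sides therefore all lie on one of these two sides. The same holds for the bottom and right sides. Let $f$ be the product of the distances to the two sides so obtained.

In the remaining steps $\Xi=\mathbb R^2$, with coordinates $x,y$, and $n=4$. We find $q\ne0$ of degree at most two that vanishes at the stationary points and whose part $q_2$ vanishes at the stationary directions. Then $f=q^2$ is as required.

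**Step 3: $\deg p\le3$.** By (5), $p$ is constant on the line through any two stationary points. Three noncollinear stationary points would thus give $p=\text{const}+\kappa\ell_1\ell_2\ell_3$ with $\kappa\ne0$, where the $\ell_i$ define the sides of their triangle. But this polynomial has an indefinite Hessian at the vertices. So the stationary points are collinear, and a $q$ of degree one works.

**Step 4: $\deg p=4$, and $p_x,p_y$ have a common irreducible factor $g\in\mathbb C[x,y]$.** Then $p$ equals a constant $\gamma$ on the curve $g=0$. As $\nabla p$ also vanishes there, $g^2$ divides $p-\gamma$.

If $g$ is not proportional to a real polynomial, then $g\bar g$ divides $p_x$ and $p_y$, so $\deg g=1$. If the lines $g=0$ and $\bar g=0$ meet, then $\gamma=\bar\gamma$ and $(g\bar g)^2$ divides $p-\gamma$. If they are parallel, we may assume that $g$ depends only on $y$. Then $(g\bar g)^2$ divides $p_x$, so $p_x=0$.

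Including the case of real $g$, a real affine change of coordinates leaves three possibilities.

(a) $p$ depends only on $y$. By (5), some $q=(y-y_1)(y-y_2)$ vanishes at all stationary points. The stationary directions have $y=0$.

(b) $p=\gamma+y^2h$ with $h_x\not\equiv0$. Take $q=yh_x$. This works because $p_x=yq$ and $\partial_xp_4=yq_2$.

(c) $p=\gamma+\kappa G^2$ with $G$ a real quadratic. Stationary directions are zeros of $G_2$ by Euler's identity. So if $G$ vanishes at all stationary points, take $q=G$.

Otherwise some stationary point $a$ has $G(a)\ne0$, $\nabla G(a)=0$ and $\kappa G(a)\nabla^2G\succeq0$. A stationary point with $\nabla G\ne0$ would be a zero of $G$ and would force $\kappa>0$. But $\kappa>0$ gives $G(a)G\ge G(a)^2>0$ everywhere. Thus $\nabla G$ vanishes at all stationary points, and we take for $q$ a nonzero partial derivative of $G$.

**Step 5: $\deg p=4$, and $p_x,p_y$ are coprime.** Let $j$ be the number of stationary points and $e$ the number of pairs $\pm v$ of stationary directions. Since $q$ has six coefficients, it suffices to prove $j+e\le5$.

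Call a real quartic *generic* if its leading form is squarefree and it has nine distinct complex critical points. These points are then nondegenerate. Generic quartics are dense, by Bézout's theorem and by Sard's theorem applied to the linear term. Give a critical point the weight $2$ if it is a real extremum, $0$ if it is a real saddle, and $1$ if it is not real. The total weight is $9+\iota$, where $\iota$ is the winding number of the gradient along a large circle.

Write the leading form as $R^4h(\varphi)$ in polar coordinates. Then $\iota-1$ is the winding number of the curve $(4h,h')$. This curve crosses the vertical axis only clockwise, so $\iota\le1$. *The total weight of a generic quartic is therefore at most ten.*

The polynomial $p$ has finitely many complex critical points. Surround the stationary ones by small disjoint balls in $\mathbb C^2$. For all generic $\tilde p$ near $p$, the weight in the ball about $a$ is the same: it is the multiplicity of $a$ plus the index of $\nabla p$ at $a$. Choosing $\tilde p$ close to $p+\varepsilon|\cdot-a|^2$, which has a nondegenerate minimum at $a$, shows that this weight is at least two.

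Each stationary direction is a zero of a repeated linear factor of $p_4$. So $e\le2$, and we may take these directions to be coordinate axes. Write $p=\sum a_{ik}x^iy^k$. If $(1,0)$ is stationary, then $a_{40}=a_{31}=0$ and $a_{22}\ge0$. An arbitrarily small change makes $a_{22}>0$ and $a_{30}\ne0$.

For large $|R|$ with $a_{30}R<0$, add $\sigma x^4+\tau x^3y$ so that $(R,0)$ becomes critical. This requires $\sigma=-3a_{30}/(4R)+O(R^{-2})$ and $\tau=O(|R|^{-1})$. The Hessian at $(R,0)$ is then

$$\begin{pmatrix}-3a_{30}R+O(1)&O(|R|)\\ O(|R|)&2a_{22}R^2+O(|R|)\end{pmatrix}\succ0 .$$

These changes leave $a_{04}$ and $a_{13}$ untouched. If $(0,1)$ is also stationary, we can therefore repeat the construction with a perturbation small enough to preserve the first minimum.

Thus some generic $\tilde p$ arbitrarily near $p$ has $e$ minima outside the $j$ balls. Hence $2j+2e\le10$. □

### 3.2 The error bound

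For $\delta\in(0,1]$ put

$$p^\delta(x):=\min\{p(y):\ y\in\Xi,\ |y-x|\le\delta w(x)\}\le p(x).$$

**Proposition 4.** *Let $(\Xi,n)$ be of type II and let Assumption 1 hold. There is $c>0$ such that*

$$\mathbb E_Q[p-p^\delta]\ge c\delta^2$$

*whenever $t(Q)\in\mathcal K$, $\delta\in(0,1]$ and $p=\lambda\cdot\Psi$ with $|\lambda|=1$.*

*Proof.* We first compactify. On a box let $Z=\Xi$, $z(x)=x$ and $\hat f=f$. On $\mathbb R^d$ let $Z$ be the set of unit vectors $(z_0,z')\in\mathbb R^{1+d}$ with $z_0\ge0$, let $z(x)=(1,x)/w(x)$, and let $\hat f$ be the homogenization of $f$ to degree $n$. In both cases $f(x)=w(x)^n\hat f(z(x))$. On $\mathbb R^d$ we identify $(0,v)$ with the direction $v$. Thus $(z_0,z')$ is stationary for $p$ precisely when $z'$ is stationary for $\hat p(z_0,\cdot)$.

Suppose $z\in Z$ is not stationary for $p$. We claim that there are a relatively open neighborhood $U$ of $z$ and $c'>0$ such that

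$$\tilde p(x)-\tilde p^{\,\delta}(x)\ge c'\delta^2w(x)^n\tag{6}$$

for all $\tilde p$ near $p$ of degree at most $n$, all $x$ with $z(x)\in U$, and all $\delta\in(0,1]$. By monotonicity it suffices to treat small $\delta$.

On a box, if (4) fails at $z$ for some $y$, a step from $x$ toward $y$ gives a decrease of order $\delta$. Otherwise $p$ has negative curvature at $z$ along a unit vector $u$ in the free coordinates. For $x$ near $z$ both points $x\pm\delta u$ lie in $\Xi$, and one of them gives a decrease of order $\delta^2$. On $\mathbb R^d$ the same argument applies to $\hat p(z_0,\cdot)$, because $f(x+\delta w(x)u)=w(x)^n\hat f(z(x)+(0,\delta u))$. This proves (6).

If the proposition fails, there are $Q_k$, $p^{(k)}=\lambda_k\cdot\Psi$ and $\delta_k$ for which the expectation divided by $\delta_k^2$ tends to zero. Let $\nu_k$ be the image of the measure $w^nQ_k$ on $Z$. Since $w^n$ is a polynomial of degree at most $n$, the masses of the $\nu_k$ are bounded. Along a subsequence, $\nu_k\to\nu$ weakly, $t(Q_k)$ converges in $\mathcal K$, and $p^{(k)}$ converges to a nonconstant $p$.

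Take $f$ from Lemma 3. By (2), $\int\hat f\,d\nu=\lim\mathbb E_{Q_k}[f]>0$. So the support of $\nu$ contains a point $z$ that is not stationary for $p$. The corresponding neighborhood satisfies $\liminf\nu_k(U)\geq\nu(U)>0$. Integrating (6) gives a contradiction. □

**Theorem 5 (Hoffman's lemma of order $r$).** *Let Assumption 1 hold. There is $c$ such that, for all $r\in[1,\infty]$, $Q\in\mathscr P(\Xi)$ and $t\in\mathcal K$, some $P\in\mathscr P(\Xi)$ satisfies*

$$t(P)=t,\qquad \mathsf d_r(Q,P)\le c\,\|Q\|_r\,|t-t(Q)|^{\theta_r}.$$

*In particular,*

$$\mathsf d_r(Q,\mathcal C)\le c\,\|Q\|_r\,\rho(Q)^{\theta_r}.\tag{7}$$

*Proof.* Put $s=|t-t(Q)|$, which we may assume positive. We begin with the mixing argument of [9, 13]. By (3), some $P_0$ on $\Xi_0$ has moments $t+\alpha(t-t(Q))/s$. With $\tau=s/(s+\alpha)$, the measure $P=(1-\tau)Q+\tau P_0$ has moments $t$, and

$$\mathsf d_r(Q,P)\le c\,\tau^{1/r}\|Q\|_r\le c'\|Q\|_r\min\{1,s\}^{1/r}.$$

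This settles type III, and type II for $r\le2$. It also settles all types when $s$ exceeds a fixed constant. So we may assume that $s$ is small, and in particular that $t(Q)\in\mathcal K'$. Let $X\sim Q$.

*Type I.* On a box take $Y=(1-\tau)X+\tau\,t(P_0)$. On $\mathbb R^d$ take $Y=\mu_t+\Sigma_t^{1/2}\Sigma_Q^{-1/2}(X-\mu_Q)$, where $\mu$ and $\Sigma$ denote the means and covariances. The covariances are uniformly positive definite on $\mathcal K'$. In both cases $Y$ has moments $t$, and $|Y-X|\le cs\,w(X)$.

*Type II.* Let $D_\delta$ be the set of vectors $\mathbb E[\Psi(Y)]$ over all couplings with $X\sim Q$, $Y\in\Xi$ and $|Y-X|\le\delta w(X)$. This set is convex. Apply Proposition 4 to $\mathcal K'$ and select the minimizer in $p^\delta$ measurably. This gives

$$\inf_{t'\in D_\delta}\lambda\cdot(t'-t(Q))\le-c\delta^2\quad\text{for every unit vector }\lambda.$$

By separation, $D_\delta$ contains the open ball of radius $c\delta^2$ about $t(Q)$. The choice $\delta=(2s/c)^{1/2}$ gives $t\in D_\delta$, and hence the exponent $1/2$. □

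## 4 Discrete approximation of the ambiguity set

Let $\Gamma\subset\Xi$ be locally finite, and hence finite if $\Xi$ is a box. Put

$$\beta:=\sup_{x\in\Xi}\operatorname{dist}(x,\Gamma),\qquad\mathcal C_\Gamma:=\{P\in\mathcal C:\ P(\Gamma)=1\}.$$

We call $\Gamma$ a *full grid* if it is a product $\Gamma_1\times\dots\times\Gamma_d$ and, in the case of a box, contains the vertices.

**Theorem 6 (Discretization error).** *Let Assumption 1 hold. Put $\gamma_r=\min\{1,2\theta_r\}$ if $\Gamma$ is a full grid, and $\gamma_r=\theta_r$ otherwise. There are $c,\beta_0>0$ such that, whenever $\beta\le\beta_0$, the set $\mathcal C_\Gamma$ is nonempty and*

$$\mathsf d_r(P,\mathcal C_\Gamma)\le c\,\|P\|_r\,\beta^{\gamma_r}\quad\text{for all }P\in\mathcal C,\ r\in[1,\infty].\tag{8}$$

*On a box, therefore, $\mathbb H_r(\mathcal C_\Gamma,\mathcal C)\le c\beta^{\gamma_r}$.*

*Proof.* For general $\Gamma$, round each point to a nearest point of $\Gamma$ and put $k=1$. On a full grid, round each coordinate at random to one of its two neighbors, preserving its mean, and put $k=2$. Rounding moves a point by at most $2\sqrt d\,\beta$. By Taylor's formula it changes the expected value of $\Psi$ at $x$ by at most $c\beta^kw(x)^n$. Hence it changes the moments of any measure with moments in $\mathcal K'$ by at most $\varepsilon:=c'\beta^k$.

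Let $P\in\mathcal C$, and take $\beta_0\le 1$ so small that $\sqrt m\,\varepsilon\le\alpha$. Theorem 5, applied to $\mathcal K'$, yields $2m$ measures with moments $t(P)\pm\sqrt m\,\varepsilon e_i$, each within $c\|P\|_r\beta^{k\theta_r}$ of $P$. Round them to measures $P_i^\pm$ on $\Gamma$. For every unit vector $\lambda$,

$$\max_{i,\pm}\ \lambda\cdot\big(t(P_i^\pm)-t(P)\big)\ge\sqrt m\,\varepsilon\max_i|\lambda_i|-\varepsilon\ge0 .$$

So some mixture of the $P_i^\pm$ has moments $t(P)$ and belongs to $\mathcal C_\Gamma$. Mixing the couplings shows that its distance from $P$ is at most $c\|P\|_r\beta^{k\theta_r}+2\sqrt d\,\beta$. □

**Corollary 7 (Optimal values).** *Let $\Xi$ be a box, and assume the setting of Theorem 6. Suppose:*

*(a) $J(\pi,\cdot)$ is $\kappa$-Lipschitz for every $\pi\in\Pi$;*

*(b) $\mathcal R$ is law invariant and $L$-Lipschitz on $L^r$;*

*(c) the optimal value $\vartheta$ of (1) is finite.*

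*Then the value $\vartheta_\Gamma$ obtained with $\mathcal C_\Gamma$ in place of $\mathcal C$ satisfies $0\le\vartheta-\vartheta_\Gamma\le cL\kappa\beta^{\gamma_r}$.*

*Proof.* For each $\pi$, the map $P\mapsto\mathcal R_P[J(\pi,\xi)]$ is $L\kappa$-Lipschitz for $\mathsf d_r$. Now use $\mathcal C_\Gamma\subset\mathcal C$ and (8). □

Quantiles and conditional values at risk are $1$-Lipschitz on $L^\infty$. For boxes of types I and II, full grids thus give an error $O(\beta)$ uniformly in the confidence level.

## 5 On the sharpness of the exponents

### 5.1 Traps

**Definition 8.** A subset of $\Xi$ is *determining* if no nonzero polynomial of degree at most $n$ that is nonnegative on $\Xi$ vanishes on it. A *trap* is a nonconstant polynomial of degree at most $n$ that attains its infimum on $\Xi$ and whose local minimizers form a determining set.

The nonnegative polynomials of degree at most $n$ and unit norm form a compact set. Hence every determining set has a finite determining subset. By (2), the uniform distribution on such a subset has interior moments.

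On a product of intervals, call a local minimizer $a$ of $p$ *nondegenerate* if the Hessian in the free coordinates is positive definite and the inward derivatives in the active coordinates are positive. Then, for feasible $y$ near $a$,

$$p(y)-p(a)\ge c\sum_{i\text{ free}}|y_i-a_i|^2+c\sum_{i\text{ active}}|y_i-a_i|.\tag{9}$$

By the implicit function theorem, such a minimizer persists under small smooth perturbations and moves smoothly within its face.

**Example 9 (Mean and covariance on a cube).** On $[0,8]^3$ let

$$p=2(y+z-2x-4)^2-(y-5)^2-(z-6)^2 .$$

The pure second derivatives of $p$ are positive. The table therefore exhibits five nondegenerate local minimizers, each interior to an edge.

| $a$ | $(6,8,8)$ | $(2,8,0)$ | $(2,0,8)$ | $(0,3,0)$ | $(0,0,2)$ |
|---|---|---|---|---|---|
| $\nabla p(a)$ | $(0,-6,-4)$ | $(0,-6,12)$ | $(0,10,-4)$ | $(8,0,8)$ | $(16,2,0)$ |

Let $f$ be a quadratic that is nonnegative on the cube and vanishes at these points. Let $b_1,b_2,b_3$ be its coefficients of $x^2,y^2,z^2$. Then

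$$f(x,8,8)=b_1(x-6)^2,\qquad f(x,8,0)=f(x,0,8)=b_1(x-2)^2,$$
$$f(0,y,0)=b_2(y-3)^2,\qquad f(0,0,z)=b_3(z-2)^2 .$$

The vertices $(0,8,0)$, $(0,0,0)$ and $(0,0,8)$ give $4b_1=25b_2$, $9b_2=4b_3$ and $36b_3=4b_1$. Hence $b_1=b_2=b_3=0$, and $f$ vanishes on all five edges.

Write $f=x\ell(y,z)+q(y,z)$ with $\ell$ affine. The three parallel edges give $\ell=0$ and $q(8,8)=0$. The other two show that $q$ is a multiple of $yz$. Thus $f=0$, and $p$ is a trap.

The remaining traps come from a perturbation argument. Say that $f$ is *flat* at $a$ if $f$ and its derivatives in the free coordinates vanish there. Call a finite set *rigid in degree $n$* if no nonzero polynomial of degree at most $n$ is flat at all its points. A rigid set is determining. Since rigidity is a rank condition, it persists when the points move slightly within their faces.

**Lemma 10.** *Let each point $a$ of a finite set $A$ move within its face as $a(\varepsilon)=a+\varepsilon u_a+o(\varepsilon)$. Suppose:*

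*(a) the polynomials of degree at most $n$ that are flat on $A$ are the multiples of one polynomial $f$;*

*(b) no polynomial $\phi$ of degree at most $n$ satisfies*

$$\phi(a)=0,\qquad\partial_i\phi(a)=-\big(\nabla^2f(a)u_a\big)_i\qquad(a\in A,\ i\text{ free at }a).\tag{10}$$

*Then $\{a(\varepsilon):a\in A\}$ is rigid in degree $n$ for all small $\varepsilon>0$.*

*Proof.* Let $T(\varepsilon)=T_0+\varepsilon T_1+o(\varepsilon)$ be the linear map that sends a polynomial to its values and free derivatives at the points $a(\varepsilon)$. Suppose $T(\varepsilon)f^{(\varepsilon)}=0$ for polynomials of unit norm along a sequence $\varepsilon\to0$. By (a), a subsequence converges to a nonzero multiple of $f$. Moreover, $-T_1f^{(\varepsilon)}+o(1)=T_0f^{(\varepsilon)}/\varepsilon$ lies in the range of $T_0$, which is closed. So $T_0\phi=-T_1f$ has a solution. This equation is (10), contradicting (b). □

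**Example 11 (A cubic on a half-strip).** Consider $[1,4]\times[0,\infty)$ and put

$$h(x)=x^2-7x+15,\qquad k(x)=\tfrac{225}{16}(x-1)(x-2)^2(4-x).$$

Since $h(0)^2+k(0)=0$, the function $g=(h^2+k)/x$ is a cubic polynomial. Let

$$p=y(y-x)^2-2\varepsilon(y-x)h(x)+\varepsilon^2g(x).$$

Direct substitution gives

$$\varepsilon^{-2}p(x,x+\varepsilon s)=x\Big(s-\frac{h(x)}x\Big)^2+\frac{k(x)}x+\varepsilon s^3,$$
$$\varepsilon^{-1}p(x,0)=2(x-1)(x-3)^2+18+\varepsilon g(x),\qquad \partial_yp(x,0)=x^2+O(\varepsilon).$$

For small $\varepsilon>0$, then, $p$ has five nondegenerate local minimizers, which tend smoothly to the points of

$$A=\{(1,1),\ (2,2),\ (4,4),\ (1,0),\ (3,0)\}.$$

At the three diagonal points the velocity $u$ satisfies $u_2-u_1=h(x)/x$. We check the conditions of Lemma 10.

A cubic that is flat on $A$ has the zeros $1,2,2,4$ along the diagonal, so it is divisible by $y-x$. The quotient vanishes at three diagonal points, so it too is divisible by $y-x$. The remaining affine factor vanishes at $(1,0)$ and $(3,0)$. Thus (a) holds with $f=y(y-x)^2$.

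At the diagonal points, $\nabla^2f\,u=2h(x)(-1,1)$. A solution $\phi$ of (10) therefore also has the zeros $1,2,2,4$ along the diagonal. Hence $\phi=(y-x)q$ with $\deg q\le2$. The identity $q(x,x)=-2h(x)$ holds at three points, and so for all $x$.

Since $f_{xx}=0$ on $y=0$, the polynomial $q(x,0)$ has the zeros $1,3,3$ and vanishes identically. This gives $0=q(0,0)=-30$, so (b) holds. The five minimizers are therefore rigid in degree three.

On the whole space we use two classical forms, due to R. M. Robinson [12] and to A. and P. Lax [8]. We verify the properties that we need.

**Lemma 12.** *For $(d,n)=(2,6)$ and $(3,4)$ there is a nonnegative form $F$ of degree $n$ on $\mathbb R^{d+1}$ with exactly ten projective zeros, all nondegenerate. Every form of degree $n$ whose gradient vanishes at these zeros is a multiple of $F$.*

*Proof.* **The sextic.** With $(X,Y,Z)=(x^2,y^2,z^2)$, let

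$$F=\sum_{\rm cyc}X(X-Y)(X-Z)=(X-Y)^2(X+Y-Z)+Z(X-Z)(Y-Z).$$

By symmetry we may order $X\ge Y\ge Z$. The second expression then shows that $F\ge0$, with zeros $(1,\pm1,\pm1)$ and the permutations of $(1,\pm1,0)$. The leading terms at $(1,1,1)$ are $(X-Y)^2+(X-Z)(Y-Z)$, and at $(1,1,0)$ they are $2(X-Y)^2+z^2$. So the zeros are nondegenerate.

The space of sextics singular at the ten points is invariant under sign changes of the variables. Up to permutation, it therefore suffices to consider the forms $\Phi(X,Y,Z)$ with $\Phi$ cubic and $xy\,\Theta(X,Y,Z)$ with $\Theta$ quadratic.

In the first case, the six points on the coordinate lines force

$$\Phi=b_1X(X-Y-Z)^2+b_2Y(Y-X-Z)^2+b_3Z(Z-X-Y)^2+b_0XYZ.$$

Singularity at $(1,1,1)$ gives $3b_i=2(b_1+b_2+b_3)+b_0$ for $i=1,2,3$, which leaves one dimension.

In the second case, $\Theta$ is singular at $(1,1,1)$, and $\Theta(X,Y,0)=b(X-Y)^2$. Hence $\Theta=b(X-Y)^2$. The $y$-derivative at $(1,0,1)$ gives $b=0$.

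**The quartic.** Let $F=\sum_{i=1}^5\prod_{j\ne i}(x_i-x_j)$. This form is symmetric and invariant under a common shift of the variables. Order $x_1\ge\dots\ge x_5$. The sum of the first two terms is nonnegative and vanishes only if $x_1=x_2$. The sum of the last two behaves likewise, and the middle term is nonnegative.

Setting $x_5=0$, we obtain a nonnegative form on $\mathbb R^4$ whose projective zeros are the ten $0$–$1$ vectors with two or three ones. In the chart $(1+s,1-s,y_1,y_2,y_3)$ with $\sum y_i=0$, the leading term is $12s^2+\frac32|y|^2$. By symmetry all zeros are nondegenerate.

Let $G$ be a quartic on $\mathbb R^4$ singular at the ten points, and let $b_i$ be its coefficient of $x_i^4$. Its restriction to $x_4=0$ is singular at four points in general position. Such ternary quartics form a space of dimension three. Indeed, after moving the points to $e_1,e_2,e_3,(1,1,1)$, they are the quadratic forms in $(x_2x_3,x_1x_3,x_1x_2)$ that are singular at $(1,1,1)$.

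In the original coordinates, a basis is given by

$$E_1=(x_1-x_2)(x_1+x_2-x_3)\cdot(x_1-x_3)(x_1-x_2+x_3)$$

and its cyclic images $E_2,E_3$, each a product of two conics through the four points. Comparing fourth powers gives $G|_{x_4=0}=\sum_{i\le3} b_iE_i$, and hence $G(0,1,-1,0)=4b_1$. The hyperplane $x_1=0$ gives the value $4b_4$ at the same point. By symmetry all $b_i$ coincide.

If the $b_i$ vanish, then $G$ is a multiple of $x_1x_2x_3x_4$, and singularity at $(1,1,1,0)$ gives $G=0$. So the space of such $G$ has dimension one. □

**Example 13 (Traps on the whole space).** Let $v_1,\dots,v_{10}$ represent the zeros of $F$ in Lemma 12. The forms of degree $n$ have dimension $28$ or $35$, which is less than $10(d+1)$. So there are vectors $b_i$, with $b_1\ne0$ say, such that

$$\sum_{i=1}^{10}b_i\cdot\nabla G(v_i)=0\quad\text{for every form }G\text{ of degree }n.\tag{11}$$

Choose a linear functional $\ell$ that is nonzero at $b_1$ and at every $v_i$. Rescale the $v_i$, and correspondingly the $b_i$, so that $\ell(v_i)=1$. Identify the hyperplane $\ell=1$ with $\mathbb R^d$, and let $f$ be the restriction of $F$ to it. The leading form of $f$ is positive definite.

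The forms of degree $n/2$ have dimension ten, so a nonzero one vanishes at $v_2,\dots,v_{10}$. It cannot vanish at $v_1$. Otherwise its square would be a multiple of $F$, whereas the square has a Hessian of rank at most one at each zero. Let $g$ be its restriction to $\ell=1$, normalized by $g(v_1)=1$.

The polynomial $p=f+\varepsilon g$ is coercive. It has nondegenerate local minimizers $v_i+\varepsilon u_i+o(\varepsilon)$, where $\nabla^2f(v_i)u_i=-\nabla g(v_i)$.

If $\phi$ solved (10), then $g-\phi$ would have zero gradient at every $v_i$ and the values $1,0,\dots,0$ there. By Euler's identity, its homogenization $G$ would satisfy $\nabla G(v_i)=nG(v_i)\ell$. Then (11) would give $\ell(b_1)=0$, which is false. By Lemma 10, the ten minimizers are rigid for small $\varepsilon>0$, and $p$ is a trap.

**Proposition 14.** *Every pair $(\Xi,n)$ of type III has a trap $p$. It can be chosen to depend only on the first $d_0\in\{2,3\}$ coordinates and, as a function of these, to have a nondegenerate local minimizer with a free coordinate. On a box, this minimizer can be chosen to have an active coordinate as well.*

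*Proof.* All boxes of a given dimension are affinely equivalent. A trap remains a trap when further variables are added, because its local minimizers are determining on every slice. Example 9 thus covers boxes with $d\ge3$ and $n=2$.

It remains to raise the degree in Examples 11 and 13 from $n_0$ to $n$. Write $n-n_0=2j+e$ with $e\in\{0,1\}$, where $e=0$ on $\mathbb R^d$. Put

$$\mu(s)=(1-s)^e\prod_{i=1}^j\big(1-(i+1)s\big)^2,\qquad\tilde p=\mu(\delta y)\,p,$$

where $y$ is the second coordinate. In Example 11 use the box $[1,4]\times[0,1/\delta]$, and note that $p>0$ for large $y$. In Example 13 first add a constant to make $p$ positive. In either case $\tilde p$ attains its infimum.

For small $\delta$, every point of $\Xi$ with $\mu(\delta y)=0$ is a local minimizer of $\tilde p$. The minimizers found in the examples also persist, as a set $A'$ of nondegenerate minimizers that is rigid in degree $n_0$.

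Suppose a polynomial of degree at most $n$ is nonnegative on $\Xi$ and vanishes at all these points. It vanishes to second order on the slices through the interior, so it is divisible by $\mu(\delta y)$. The quotient has degree at most $n_0$ and is flat on $A'$. Hence it is zero, and $\tilde p$ is a trap. □

### 5.2 Lower bounds

**Theorem 15 (Sharpness).** *Let $(\Xi,n)$ be as in Section 2 and let $r\in[1,\infty]$. Each of the following statements holds for some $\mathcal K$ satisfying Assumption 1. This set can be chosen to be a single point, and it can also be chosen to be a ball of positive radius.*

*(i) There are measures $Q_\varepsilon$ on a fixed finite set with $0<\rho(Q_\varepsilon)\to0$ and $\mathsf d_r(Q_\varepsilon,\mathcal C)\ge c\,\rho(Q_\varepsilon)^{\theta_r}$.*

*(ii) There are a finitely supported $Q_0\in\mathcal C$ and full grids with $\beta\to0$ such that $\mathsf d_r(Q_0,\mathcal C_\Gamma)\ge c\beta^{\min\{1,2\theta_r\}}$.*

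*(iii) If $\Xi$ is a box and $\Gamma$ consists of the cell centers of a uniform subdivision of all sides into equally many parts, then $\mathbb H_r(\mathcal C_\Gamma,\mathcal C)\ge c\beta^{\theta_r}$ for small $\beta$.*

*(iv) If $\Xi$ is a box of type III and $\Gamma$ is a finite sample from a density, then $\mathbb H_\infty(\mathcal C_\Gamma,\mathcal C)\ge c$ almost surely, whatever the sample size.*

Here the distance to an empty set is $+\infty$. When $\mathcal K$ is a ball, the Slater condition of [9] holds.

*Proof.* In each case we choose a nonconstant polynomial $p$ and a finite determining set $A$, and let $Q_0$ be uniform on $A$. We take for $\mathcal K$ either $\{t(Q_0)\}$ or a small ball on which the expectation of $p$, an affine function of the moments, is maximal at $t(Q_0)$. Thus

$$\mathbb E_P[p]\le\mathbb E_{Q_0}[p]\quad\text{for all }P\in\mathcal C.\tag{12}$$

The polynomial $p$ will be nonconstant on $A$. Let $a^*$ maximize it there, and put $Q_\varepsilon=(1-\varepsilon)Q_0+\varepsilon\delta_{a^*}$. Then

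$$0<\rho(Q_\varepsilon)\le c'\varepsilon,\qquad\mathbb E_{Q_\varepsilon}[p]-\mathbb E_P[p]\ge c\varepsilon\quad\text{for all }P\in\mathcal C.\tag{13}$$

*The exponent one.* Take $p=x_1$ and let $A$ contain an interior point $a$. By (2), $p$ is not constant on $A$. Since $p$ is Lipschitz, (13) gives $\mathsf d_r(Q_\varepsilon,\mathcal C)\ge c\varepsilon$. There are arbitrarily fine full grids at distance at least $c\beta$ from $a$, and for these $\mathsf d_r(Q_0,\mathcal C_\Gamma)\ge c'\beta$. For cell centers, use a vertex of the box in place of $a$. This proves all assertions in which the exponent is one.

*Choice of $p$ in type II.* Let $T_n$ be the Chebyshev polynomial. Take $u=-T_n$ on $[-1,1]$ or $u=T_n$ on $\mathbb R$, and let $A_1$ be the set of points satisfying (4) for $u$. If $n\ge3$, then $A_1$ has $n-1$ interior points, so it is determining because $2(n-1)>n$. If $n=2$, then $A_1=\{-1,0,1\}$ is determining as well. Put $p=\sum_iu(x_i)$ and $A=A_1^d$, which is determining by an argument along slices. Set $\omega(s)=\min\{s^2,1\}$.

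*Choice of $p$ in type III.* Take the trap of Proposition 14. Let $A$ be a finite determining set of local minimizers that includes a global minimizer and a point above the nondegenerate one. Set $\omega(s)=\mathbb 1\{s>\eta\}$ for a sufficiently small $\eta>0$.

In both types $A$ contains a global minimizer. So $p$ is not constant on $A$, since otherwise $p-\min_\Xi p$ would vanish on $A$. As $p$ is bounded below, Taylor's formula in type II and local minimality in type III give

$$p(y)-p(a)\ge-c\,\omega(|y-a|)\qquad(a\in A,\ y\in\Xi).\tag{14}$$

Moreover, Jensen's inequality in type II and Markov's inequality in type III give

$$\mathbb E[\omega(|X-Y|)]\ge c\varepsilon>0\quad\Longrightarrow\quad\|X-Y\|_{L^r}\ge c'\varepsilon^{\theta_r}.\tag{15}$$

Combining (13), (14) and (15) proves (i).

For the other parts, suppose that some $a\in A$ and $\varepsilon\in(0,1]$ satisfy

$$p(y)-p(a)\ge\varepsilon\quad\text{for all }y\in\Gamma\text{ with }|y-a|\le\eta,\tag{16}$$

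where $\eta>0$ is small and fixed. Let $X\sim Q_0$ and $Y\sim P\in\mathcal C_\Gamma$. Since $\omega$ is bounded away from zero on $(\eta,\infty)$, inequalities (14) and (16) give

$$p(Y)-p(X)\ge\varepsilon\,\mathbb 1\{X=a\}-c'\omega(|X-Y|).$$

By (12), the left side has nonpositive expectation. So (15) yields $\mathsf d_r(Q_0,\mathcal C_\Gamma)\ge c\varepsilon^{\theta_r}$.

It remains to obtain (16) from (9). In type III let $a$ be the point above the nondegenerate minimizer, and let $i\le d_0$ be a free coordinate.

For (ii), only type III with $r>2$ remains. Choose full grids whose $i$th coordinates stay at distance $c\beta$ from $a_i$. Then (16) holds with $\varepsilon=c'\beta^2$.

For (iii), use the same $a$ in type III and $a=(1,\dots,1)$ in type II. Cell centers stay at distance $c\beta$ from the boundary, so an active coordinate gives $\varepsilon=c'\beta$.

For (iv), almost surely no sample point has $i$th coordinate $a_i$. So (16) holds with some $\varepsilon>0$. Every coupling of $Q_0$ with a member of $\mathcal C_\Gamma$ then moves positive mass farther than $\eta$. □

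## 6 Summary and future work

For polynomial moments confined to a compact set of interior values, on a box or (for even order) on the whole space, we have found the optimal exponent in Hoffman's lemma for every Wasserstein order. On full grids, the linear discretization rate of [9] survives for all $r$ in types I and II. In type III it is guaranteed exactly for $r\le2$. On a box with $n\ge2$, grids that avoid the boundary can lose the linear rate for every $r>1$.

Other supports, and constraint sets that meet the boundary of the moment space, remain to be treated. The classification also raises a structural question. On $\mathbb R^d$, traps appear exactly when nonnegative polynomials cease to be sums of squares. For mean and covariance on a box they appear in dimension three, which is where the standard semidefinite description of the moment space ceases to be exact (Anstreicher and Burer [2]). Our proofs establish these coincidences case by case, and we do not know a common reason for them.

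## References

[1] A. A. Ahmadi and J. Zhang. Complexity aspects of local minima and related notions. *Advances in Mathematics*, 397:108119, 2022.

[2] K. M. Anstreicher and S. Burer. Computable representations for convex hulls of low-dimensional quadratic forms. *Mathematical Programming*, 124:33–43, 2010.

[3] Y. Chen, H. Sun, and H. Xu. Decomposition and discrete approximation methods for solving two-stage distributionally robust optimization problems. *Computational Optimization and Applications*, 78:205–238, 2021.

[4] A. Durfee, N. Kronenfeld, H. Munson, J. Roy, and I. Westby. Counting critical points of real polynomials in two variables. *American Mathematical Monthly*, 100:255–271, 1993.

[5] M. Gelbrich. On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces. *Mathematische Nachrichten*, 147:185–203, 1990.

[6] D. Hilbert. Über die Darstellung definiter Formen als Summe von Formenquadraten. *Mathematische Annalen*, 32:342–350, 1888.

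[7] K. Høyland, M. Kaut, and S. W. Wallace. A heuristic for moment-matching scenario generation. *Computational Optimization and Applications*, 24:169–185, 2003.

[8] A. Lax and P. D. Lax. On sums of squares. *Linear Algebra and its Applications*, 20:71–75, 1978.

[9] Y. Liu, A. Pichler, and H. Xu. Discrete approximation and quantification in distributionally robust optimization. *Mathematics of Operations Research*, 44:19–37, 2019. Numbering refers to the preprint of September 11, 2017.

[10] Y. Liu, X. Yuan, and J. Zhang. Discrete approximation scheme in distributionally robust optimization. *Numerical Mathematics: Theory, Methods and Applications*, 14:285–320, 2021.

[11] A. Pichler. Evaluations of risk measures for different probability measures. *SIAM Journal on Optimization*, 23:530–551, 2013.

[12] R. M. Robinson. Some definite polynomials which are not sums of squares of real polynomials. In *Selected Questions of Algebra and Logic*, pages 264–282. Nauka, Novosibirsk, 1973.

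[13] S. M. Robinson. An application of error bounds for convex programming in a linear space. *SIAM Journal on Control*, 13:271–273, 1975.

[14] K. Tanaka and A. A. Toda. Discretizing distributions with exact moments: Error estimate and convergence analysis. *SIAM Journal on Numerical Analysis*, 53:2158–2177, 2015.
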